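# Minimax Rates for Per-Step Control of Multiple Risks in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling risk control (Feldman et al., 2022) tunes $k$ calibration parameters online so that $k$ time-averaged losses meet their targets with error $O(1/T)$, under arbitrary distribution shift. This rate does not depend on $k$, but it allows every individual prediction set to be miscalibrated. We determine how well the individual sets can be calibrated. We assume i.i.d. data, bounded losses that are nonincreasing in every parameter, Lipschitz risks, and that each parameter can push its own loss to either side of its target. For fixed $k\ge3$, the minimax average distance between the current risks and their targets is, up to logarithmic factors:

- $T^{-1/k}$ if the method sees only the losses it incurs;
- $T^{-1/2}+(qT)^{-1/(k-1)}$ if it may also evaluate the losses of the current data point at $q\ge2$ other parameters;
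- $T^{-1/2}+(qT)^{-1/(k-2)}$ if these evaluations may use stored data points.

With polylogarithmic $q$, the rate $T^{-1/2}$ therefore survives for at most two, three and four risks, respectively. Retaining a worst-case guarantee of $D/T$ on the time averages adds a term of order $1/D$. The proof also answers a question of Hollender, Lawrence and Segal-Halevi on roots of monotone maps.

## 1 Introduction

A prediction set deployed on a data stream often answers to several error criteria. Consider a perception system that marks an image region using $k$ thresholds and has a prescribed miss rate for each of $k$ kinds of object. Relaxing any threshold enlarges the region, and so may lower all $k$ miss rates. Feldman, Ringel, Bates and Romano (2022) showed how to tune such coupled thresholds online, with a method called `Rolling RC`.

Formally, at time $t$ the method picks $\theta_t\in\Theta=[-1,1]^k$ and outputs the set $f(X_t,\theta_t,\mathcal M_t)$, where $\mathcal M_t$ is a predictive model. It then incurs the loss vector $\ell_t(\theta_t)$, where
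$$\ell_t^i(\theta)=L_i\big(Y_t,f(X_t,\theta,\mathcal M_t)\big)\in[0,1].$$
Given targets $r\in(0,1)^k$, Theorem 3 of Feldman et al. establishes exact control of all the risks. Its proof gives a constant $D$ with
$$\Big\|\sum_{s\le t}\big(\ell_s(\theta_s)-r\big)\Big\|_\infty\le D\qquad\text{for all }t\le T. \tag{1}$$

A method that alternates between sets that are much too large and much too small can satisfy (1). When the $\ell_t$ are i.i.d. with mean $R(\theta)=\mathbb E\,\ell_t(\theta)$, we would also like the deployed parameter to be right. We measure this by the *per-step gap*
$$\Delta_T=\frac1T\sum_{t=1}^T\mathbb E\,\|R(\theta_t)-r\|_\infty . \tag{2}$$
For one coverage constraint, the best possible gap is of order $T^{-1/2}$. Since (1) passes from one risk to $k$ at no cost, one might expect the same of (2).

We show that this fails, even for monotone losses and Lipschitz risks, and we find the rates that hold instead. Under the assumptions of Section 3.1, for fixed $k\ge3$, the minimax gap among methods satisfying (1) is as follows, up to logarithmic factors.

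| Access to the losses | Minimax gap |
|---|---|
| Realized losses only | $D^{-1}+T^{-1/k}$ |
| $q\ge2$ extra evaluations per round, on the current point | $D^{-1}+T^{-1/2}+(qT)^{-1/(k-1)}$ |
| $q\ge2$ extra evaluations per round, on any stored point | $D^{-1}+T^{-1/2}+(qT)^{-1/(k-2)}$ |

For $k\le2$, all three rates are $D^{-1}+T^{-1/2}$. The first row limits every version of `Rolling RC` whose step sizes, stretching functions and aggregation rule are driven by realized losses. The other two rows show how much extra loss evaluations can help.

### 1.1 Where the Exponents Come From

To reach gap $\varepsilon$, a method must nearly solve $R(\theta)=r$. Monotonicity lets it bisect along the direction $(1,\dots,1)$, which removes one dimension. A parity count on the boundary of a box removes another. About $\varepsilon^{-(k-2)}$ cells of side $\varepsilon$ remain, and we prove that this many must be inspected.

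The three rows differ in the price of inspecting a cell. Realized losses have constant variance, so a cell costs $\varepsilon^{-2}$ evaluations. The losses of one data point at two neighboring parameters differ by $O(\varepsilon)$ on average, so paired evaluations reduce the cost to $\varepsilon^{-1}$. With stored data, the method can keep a list of the few points whose losses change near the cell, and the cost becomes polylogarithmic.

## 2 Background

`Rolling RC` extends adaptive conformal inference (Gibbs and Candès, 2021) from miscoverage to general losses. For one coverage constraint, Angelopoulos et al. (2024) showed that decaying step sizes give both long-run coverage and convergence on i.i.d. data. Gui et al. (2026) and Liang et al. (2026) determined the tradeoff between these two goals. In our notation their frontier is $D^{-1}+T^{-1/2}$. Gui et al. use a cumulative criterion like (2), while Liang et al. bound the root mean squared error at each time. Joshi et al. (2025) control several prioritized risks offline. To our knowledge, no rate for (2) was known for general coupled monotone risks.

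Finding an $\varepsilon$-approximate Brouwer fixed point in fixed dimension $d\ge2$ takes $\Theta(\varepsilon^{-(d-1)})$ exact queries (Hirsch et al., 1989; Chen and Deng, 2008), even with randomization (Chen and Teng, 2007). Hollender et al. (2023) showed that monotonicity reduces this to polylogarithmically many queries in dimension two. The same holds in any fixed dimension when each component *decreases* in the other variables. They left open the increasing case, which is the one that arises for $r-R$.

We borrow several ideas:

- Embedding an arbitrary vector field in a monotone system with one more dimension is due to Smale (1976). Our reverse reduction resembles the carrying simplex of Hirsch (1988).
- Our comparison of paired instances adapts the relational adversary method of Aaronson (2006), with a random intermediate vertex as in Valiant (1982).
- The upper bounds use Kuhn's (1960) lemma, the divide-and-conquer search of Chen and Deng, multilevel Monte Carlo (Giles, 2008), and a vector form of the truncation rule of Gui et al.

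## 3 Main Results

### 3.1 General Formulation

Fix $k$, $r$, a constant $\lambda\ge8$, and a margin $0<\kappa\le\kappa_0$, where $\kappa_0=\min_i\min\{r^i,1-r^i\}$. Constants may depend on these quantities. The notation $\tilde O$ also hides powers of $\log T$. The horizon $T\ge2$ is known.

A sequence of loss functions is **steerable** if, for all $t$ and $i$,
$$\ell_t^i(\theta)\le r^i-\kappa\ \text{ when }\theta^i=1,\qquad \ell_t^i(\theta)\ge r^i+\kappa\ \text{ when }\theta^i=-1 .$$
Apart from the fixed margin, this is what the proof of Theorem 3 of Feldman et al. uses. There it is obtained by outputting the full or the empty set, assuming that the two are never required at once.

A method has **budget** $D\ge1$ if (1) holds on every steerable sequence. `Rolling RC` starts at $0$, adds $\gamma(\ell_t(\theta_t)-r)$ to its state in each round, and here plays the state clipped to $\Theta$. Each coordinate of the state stays in $[-1-\gamma,1+\gamma]$, so its budget is $1+1/\gamma$ for every $k$.

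A steerable stream is **regular** if the $\ell_t$ are i.i.d., every $\ell_t^i$ is nonincreasing in every coordinate, and $R$ is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. The Poincaré–Miranda theorem then gives a solution of $R(\theta)=r$.

Methods may be randomized and may remember every value they observe. They learn about the stream only through loss evaluations, in one of three models. Each model comes with an exponent $p$.

- **Realized** ($p=k$). The method observes $\ell_t(\theta_t)$. In this model we set $q=1$ in all formulas.
- **Streaming** ($p=k-1$). After choosing $\theta_t$, it may also evaluate $\ell_t$ at $q\ge2$ adaptively chosen parameters.
- **Replay** ($p=k-2$). These $q$ evaluations may be made on any of $\ell_1,\dots,\ell_t$.

### 3.2 Lower Bounds

**Theorem 1.** *There is $c>0$ such that the following hold in each of the three models.*

*(i) If $k\ge3$, every method, with or without a budget, has*
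$$\Delta_T\ge c\,\frac{(qT)^{-1/p}}{\log^4(qT)}$$
*on some regular stream with 0-1 losses.*

*(ii) For every $k\ge1$, every method with budget $D$ has $\Delta_T\ge c\,(D^{-1}+T^{-1/2})$ on some regular stream.*

Part (i) is the main result. Part (ii) follows known one-risk arguments and is included for completeness. The proof is in Appendix A.1.

The hard streams can be realized by a plain thresholding rule. Let the pixels be the points of $\Theta$, and let the prediction set consist of the pixels that are coordinatewise at most $\theta$. Let object $i$ at time $t$ be the set of points where $\ell_t^i$ vanishes. Then a monotone 0-1 loss $\ell_t^i(\theta)$ is exactly the indicator that the prediction set misses object $i$.

### 3.3 A Matching Method

**Theorem 2.** *In each of the three models, and for every $D\ge1$, there is a method with budget $D$ such that, on every regular stream,*
$$\Delta_T\le O(D^{-1})+\tilde O\big(T^{-1/2}+(qT)^{-1/p}\big).$$
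*For $k\le2$ the last term is omitted.*

The method has two layers. An inner method searches for a solution of $R(\theta)=r$. An outer rule tracks $E_t=\sum_{s\le t}(\ell_s(\theta_s)-r)$ and acts as follows in round $t$.

1. If $\|E_{t-1}\|_\infty\le D-1$, run one round of the inner method.
2. Otherwise, pause the inner method and play the corner with $\theta_t^i=1$ if $E_{t-1}^i\ge0$, and $\theta_t^i=-1$ if not.

The proof is in Appendix A.2.

Theorems 1 and 2 match up to powers of $\log T$, because the term $(qT)^{-1/p}$ matters only when $q\le T^k$. In particular, the rate $T^{-1/2}$ requires about $T^{(k-3)/2}$ evaluations per round in the streaming model, and about $T^{(k-4)/2}$ with replay.

### 3.4 Roots of Monotone Maps

**Corollary 3.** *Fix $k\ge3$. Consider $\lambda$-Lipschitz maps $F:\Theta\to\mathbb R^k$ that are nondecreasing in every variable and satisfy $\theta^iF^i(\theta)\ge0$ whenever $|\theta^i|=1$. Up to powers of $\log(1/\varepsilon)$, finding $\theta$ with $\|F(\theta)\|_\infty\le\varepsilon$ takes $\varepsilon^{-(k-2)}$ exact evaluations. The upper bound is deterministic. The lower bound holds for randomized algorithms with success probability $0.9$.*

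Open Question 1 of Hollender et al. (2023) asks whether polylogarithmically many evaluations suffice when each $F^i$ increases in the other variables. By Corollary 3 they do not, in any dimension $k\ge3$.

## 4 Conclusion

The time-average guarantee of `Rolling RC` extends to any number of risks. Its per-step analogue has a curse of dimensionality, which begins at three risks. Paired evaluations postpone it by one risk, and stored data postpone it by one more.

These are worst-case results over Lipschitz risks with two-sided targets and fixed $k$. They do not cover methods that inspect the data by other means, such as score-based stretching. The logarithmic factors, the dependence of the constants on $k$, and the rates for smoother risks remain open.

## Appendix A Theoretical Results

Throughout, $d=k-1$, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

### A.1 Proof of Theorem 1

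Let $k\ge3$, $n=2^m$ with $m\ge1$, and $V=\{0,\dots,n\}^d$. We first hide the endpoint of a path in a flow on $V$. We then turn the flow into a vector field, and the field into a regular stream.

A *flow* is an integer combination of oriented grid edges. Let $\pi(u,v)$ be the path from $u$ to $v$ that corrects the coordinates in the order $1,\dots,d$.

A *dyadic rectangle* is a product of dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,n]$, $j\ge0$, in two coordinates, and of integer points in the others. Let $\mathcal R$ be the set of these rectangles, and let $\partial\rho$ be the unit flow around $\rho\in\mathcal R$ in a fixed orientation.

Put $K=16d^2m^2$. An *instance* is a pair $x=(u,\mu)\in V\times\{1,\dots,K\}^{\mathcal R}$, with flow
$$\phi_x=\pi(0,u)+\sum_{\rho\in\mathcal R}\mu_\rho\,\partial\rho .$$
An edge lies on the perimeter of at most $2d(m+1)^2$ dyadic rectangles. It therefore carries at most $A=1+2d(m+1)^2K=O(m^4)$ units.

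**Lemma 1.** *For all $u,w,v\in V$ there is $b\in\mathbb Z^{\mathcal R}$ with $\|b\|_1\le K/4$ such that, for every $\mu$,*
$$\phi_{(v,\mu+b)}=\phi_{(u,\mu)}+\pi(u,w)+\pi(w,v).$$

*Proof.* The walk $\pi(0,u)$ followed by $\pi(u,w)$ consists of $2d$ straight moves. Exchanging consecutive moves in different directions changes the flow by the perimeter of a planar rectangle. Sorting the moves by direction takes $d(d-1)/2$ exchanges, stays in the grid, and produces the flow $\pi(0,w)$.

An integer interval in $[0,n]$ splits into at most $2m$ dyadic intervals, so each of these rectangles splits into at most $4m^2$ dyadic ones. Hence $\pi(0,u)+\pi(u,w)-\pi(0,w)$ is an integer combination of the $\partial\rho$ with total weight at most $2d^2m^2$. The same holds for $\pi(0,w)+\pi(w,v)-\pi(0,v)$. Let $b$ be the sum of the two coefficient vectors. ∎

We use Hopf's theorem (Milnor, 1965): continuous self-maps of $S^{d-1}$ are homotopic if and only if they have the same degree. In particular, a map of degree zero extends over the ball. If the given maps are Lipschitz, so is some homotopy or extension. To see this, approximate a continuous one uniformly by a Lipschitz map with the same boundary values, and normalize.

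**Lemma 2.** *There is a grid of closed cubes $(Q_\xi)_{\xi\in V}$ inside the open unit ball of $\mathbb R^d$, and there are maps $g_x:\mathbb R^d\to\mathbb R^d$ with $|g_x|\le1$, such that for every instance $x=(u,\mu)$:*

*(a) $g_x$ is $\Lambda$-Lipschitz, where $\Lambda=Cnm^4$ for a constant $C$;*

*(b) $g_x(z)=z/|z|$ when $|z|\ge1$, and $|g_x|=1$ outside the interior of $Q_u$;*

*(c) outside the cubes $g_x$ does not depend on $x$, and on $Q_\xi$ it depends on $x$ only through the flow on the edges at $\xi$.*

*Proof.* Add one unit of flow entering vertex $0$ from outside, along the first axis. The net inflow is now $1$ at $u$ and $0$ at every other vertex.

*Step 1: spreading the flow.* Replace each vertex by a block of unit cells indexed by $\{1,\dots,N\}^d$, where $N=2dA$. The blocks tile a cube $\Omega$. Divide $\{1,\dots,N\}$ into $2d$ groups of size $A$, indexed by a direction and a parity. Give the face between blocks $\xi$ and $\xi+e_i$ the group $(i,\xi_i\bmod2)$. The $2d$ faces of any block then have different groups.

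Number the units crossing a face by the first elements of its group. Unit $j$ crosses through the unit facet whose transverse coordinates all equal $j$. Inside a block, it travels straight between this facet and the cell $j\mathbf 1$. Pair the incoming and outgoing units of each block by a fixed rule, and join a pair $j,j'$ by the path $\pi(j\mathbf 1,j'\mathbf 1)$. The unpaired unit in block $u$ stops at its diagonal cell.

Every line used by a pair has all its fixed coordinates in $\{j,j'\}$. Since $d\ge2$, different pairs use different lines, and so does the unpaired unit. Hence each unit facet carries at most three units. The new flow is conserved in every cell except one, which lies in block $u$.

*Step 2: the map on $\Omega$.* Fix $e\in S^{d-1}$. For each direction $i$ and each integer $a\in[-3,3]$, fix a Lipschitz map from a unit facet normal to $e_i$ into $S^{d-1}$. Choose it to equal $e$ on the boundary of the facet, to have degree $a$ for the orientation given by $e_i$, and to be constant if $a=0$. Place it on every such facet that carries flow $a$.

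On the boundary of a cell, these maps combine into a map whose degree is the net outflow. By Hopf's theorem it extends to a Lipschitz map from the cell into $S^{d-1}$, except in the exceptional cell. There, extend it radially into the unit ball. Only finitely many boundary patterns occur. Fixing one extension for each gives a Lipschitz constant that depends only on $d$, and gives the local dependence in (c).

*Step 3: the map outside $\Omega$.* On $\partial\Omega$ the map equals $e$ except on the entry facet. Choose coordinates $z=(z_1,z')$ in which this facet is $\{-1\}\times[-\frac12,\frac12]^{d-1}$ and $\Omega\subseteq\{z_1\ge-1\}$. Let $\sigma$ be the map on this facet, extended by $e$ to $\mathbb R^{d-1}$. Outside $\Omega$, use $\sigma(z'/|z_1|)$ where $z_1\le-1$, and use $e$ elsewhere. The resulting map is $O(1)$-Lipschitz.

Put $\varrho=2\sqrt d\,(n+1)N$. For $|z|\ge\varrho$ the map is a function of $z/|z|$. This function does not depend on $n$ or $x$, and it has degree $\pm1$. After composing the whole construction with a reflection if necessary, it is homotopic to the identity. Use a fixed Lipschitz homotopy on $\varrho\le|z|\le2\varrho$, and use $z/|z|$ beyond. Finally, shrink the domain by the factor $2\varrho=O(nm^4)$. The blocks become the cubes $Q_\xi$. ∎

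We now define the streams. Let $P$ be a $d\times k$ matrix whose rows are an orthonormal basis of $\mathbf 1^\perp$. Let $s=s(\theta)$ be the mean of the coordinates of $\theta$, so that $|\theta^i-s|\le|P\theta|$. Set
$$\varepsilon=\frac1{8k\Lambda},\qquad a=4k\varepsilon .$$
Take $C$ in Lemma 2 large enough that $9k\varepsilon\le\kappa_0/2$ and $\varepsilon\le1/n$. Define
$$g_0(z)=\frac z{\max\{1,|z|\}},\qquad \psi(t)=6\operatorname{sign}(t)\big(|t|-\tfrac12\big)_+,\qquad \chi(s)=\min\{1,(2-|s|/a)_+\}.$$
With $\psi$ applied coordinatewise, put
$$F_x(\theta)=s\mathbf 1+\psi(\theta)+\varepsilon P^\top\big[(1-\chi(s))\,g_0(4P\theta)+\chi(s)\,g_x(4P\theta)\big].$$
Let $R_x^i$ be $r^i-F_x^i$ clipped to $[0,1]$. Stream $x$ has losses $\ell_t^i(\theta)=\mathbb 1\{U_t^i<R_x^i(\theta)\}$, where the $U_t^i$ are independent and uniform on $(0,1)$. Finally, let $Z_u=\{\theta:4P\theta\in\operatorname{int}Q_u\}$. These sets are disjoint.

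**Lemma 3.** *Each stream $x=(u,\mu)$ is regular, with risk $R_x$. Moreover:*

*(a) $\|R_x(\theta)-r\|_\infty\ge\varepsilon/\sqrt k$ for all $\theta\notin Z_u$;*

*(b) if $R_x(\theta)\ne R_y(\theta)$ for instances $x$ and $y$, then $g_x(4P\theta)\ne g_y(4P\theta)$, both risk vectors are within $9k\varepsilon$ of $r$ in $\|\cdot\|_\infty$, and $|R_x(\theta)-R_y(\theta)|\le2\varepsilon$.*

*Proof.* The last term of $F_x$ has norm at most $\varepsilon$. Its Euclidean Lipschitz constant is at most $\varepsilon(4\Lambda+2/a)=1/k$. Raising one coordinate of $\theta$ by $t$ raises $s$ by $t/k$, so $F_x$ is nondecreasing. Its Lipschitz constant in $\|\cdot\|_\infty$ is at most $1+6+1=8$. If $\theta^i=1$, then $F_x^i\ge-1+3-\varepsilon\ge1$, so $\ell_t^i=0$. Likewise $\ell_t^i=1$ if $\theta^i=-1$. This proves regularity.

For (a), it suffices to show $|F_x(\theta)|\ge\varepsilon$, since clipping does not affect deviations below $\kappa_0$. There are three cases.

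- Suppose $|P\theta|\ge1/4$. The bracket equals $P\theta/|P\theta|$, and $P^\top P\theta=\theta-s\mathbf 1$ has norm $|P\theta|$. Since $\psi$ is nondecreasing,
$$\langle F_x(\theta),\theta-s\mathbf 1\rangle=\sum_i\big(\psi(\theta^i)-\psi(s)\big)(\theta^i-s)+\varepsilon|P\theta|\ge\varepsilon|P\theta| .$$
- Suppose $|P\theta|<1/4$ and $|s|>a$. Each $\psi(\theta^i)$ is zero or has the sign of $s$. So the mean coordinate of $F_x(\theta)$ has absolute value at least $|s|>\varepsilon$.
- Suppose $|P\theta|<1/4$ and $|s|\le a$. Then $\psi(\theta)=0$ and $\chi(s)=1$. So $|PF_x(\theta)|=\varepsilon|g_x(4P\theta)|=\varepsilon$ for $\theta\notin Z_u$.

For (b), a difference requires $g_x(4P\theta)\ne g_y(4P\theta)$ and $|s|<2a$. The first condition forces $|P\theta|<1/4$. Since $2a\le1/4$, we get $\psi(\theta)=0$. Every coordinate of $F_x(\theta)$ and $F_y(\theta)$ is then at most $2a+\varepsilon\le9k\varepsilon$ in absolute value. The last claim holds because $|g_x-g_y|\le2$. ∎

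**Proof of Theorem 1(i).** Suppose a method has $\Delta_T\le\varepsilon/(10\sqrt k)$ on every stream $x$. Let $\tau$ be an independent uniformly random round. Lemma 3(a) gives
$$\mathbb P_x(\theta_\tau\in Z_u)\ge0.9\qquad\text{for every }x=(u,\mu). \tag{3}$$

Call data point $t$ *sensitive* if $|U_t^i-r^i|\le9k\varepsilon$ for some $i$. This has probability at most $18k^2\varepsilon$. By Lemma 3(b), an insensitive point has the same loss function in all instances.

In each model we *charge* certain evaluations, counting the observation of $\ell_t(\theta_t)$ as an evaluation. We also fix an integer $M$ and a bound $B$ on the expected number of charged evaluations.

| Model | Charged evaluations | $M$ | $B$ |
|---|---|---|---|
| Realized | all | $1+\lfloor\kappa_0/(800\varepsilon^2)\rfloor$ | $T$ |
| Streaming | those on sensitive points | $1$ | $18k^2\varepsilon(q+1)T$ |
| Replay | all | $1$ | $(q+1)T$ |

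We claim that, for a constant $c_1>0$,
$$B\ge c_1Mn^{k-2}. \tag{4}$$

*Choosing a pair.* Draw $u,w,v,\mu$ independently and uniformly, and take $b$ from Lemma 1. Call the draw *good* if $u\ne v$ and $\mu+b\in\{1,\dots,K\}^{\mathcal R}$. This has probability at least $1-\frac19-\frac14\ge\frac12$. For a good draw, put $x=(u,\mu)$ and $y=(v,\mu+b)$.

Let $W_1$ be the set of $\theta$ such that $4P\theta\in Q_\xi$ for some vertex $\xi$ of $\pi(u,w)$. Define $W_2$ in the same way from $\pi(w,v)$. By Lemmas 1–3, $R_x=R_y$ outside $W_1\cup W_2$. Let $H_j$ be the number of charged evaluations at parameters in $W_j$.

*The method must probe the paths.* Stop the run when it requests its $M$th charged evaluation in $W_1\cup W_2$, before the answer is given. The stopped transcript records $\tau$, the method's randomness, and all requests and answers so far. In the streaming and replay models, let it also record the variables $U_t$.

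In those two models, the stopped transcript has the same law under $x$ and $y$. In the realized model, at most $M-1$ answers have different laws. By Lemma 3(b), their Bernoulli means lie in $[\kappa_0/2,1-\kappa_0/2]$, so each contributes at most $4\varepsilon^2/(\kappa_0/4)$ to the Kullback–Leibler divergence. The total is at most $1/50$. By Pinsker's inequality, the total variation distance is at most $0.1$ in all three models.

By (3), $\mathbb P_y(\theta_\tau\in Z_u)\le0.1$. Hence $\mathbb P_x(\text{no stop},\ \theta_\tau\in Z_u)\le0.2$, and so $\mathbb P_x(\text{stop})\ge0.7$.

Let $S_j$ be the event that the stopped transcript has at least $M/2$ charged requests in $W_j$. Stopping implies $S_1$ or $S_2$. Therefore $\mathbb P_y(S_1)+\mathbb P_x(S_2)\ge0.6$, which gives
$$\mathbb E_yH_1+\mathbb E_xH_2\ge0.3M\qquad\text{for every good draw.} \tag{5}$$

*The paths are hard to hit.* A fixed vertex lies on the path between two independent uniform vertices with probability at most $dn^{1-d}$. Indeed, each of the $d$ segments has $d-1$ independent uniform fixed coordinates. A point lies in at most $2^d$ cubes. So a fixed $\theta$ belongs to $W_j$ with probability at most $2^ddn^{1-d}$.

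The set $W_2$ depends only on $(w,v)$, which is independent of $x$. The average of $\mathbb E_xH_2$ over all draws is thus at most $2^ddn^{1-d}B$.

For fixed $u,w,v$, the map $\mu\mapsto\mu+b$ is injective. So the average of $\mathbb 1\{\text{good}\}\,\mathbb E_yH_1$ is at most the average of $\mathbb E_{(v,\mu)}H_1$. The set $W_1$ is independent of $(v,\mu)$, so this is also at most $2^ddn^{1-d}B$. Averaging (5) now proves (4).

*Conclusion.* Since $\varepsilon\le1/n$, inequality (4) implies $qT\ge c_2n^p$ in each model. Take the smallest power of two $n\ge2$ for which this fails. Then $n=O((qT)^{1/p})$, and some stream has
$$\Delta_T>\frac{\varepsilon}{10\sqrt k}=\Omega\Big(\frac1{n\log^4n}\Big).\qquad ∎$$

**Proof of Theorem 1(ii).** Let $\ell_t^i(\theta)=\mathbb 1\{\zeta_t^i>\theta^i\}$, with independent $\zeta_t^i$. Each $\zeta_t^i$ is uniform on $(0,1)$ with probability $\alpha^i$, and uniform on $(-1,0)$ otherwise. These streams are regular. Take $\alpha^i=r^i$ for $i>1$, and $\alpha^1=r^1\pm\delta$ with $\delta=\kappa_0/(10\sqrt T)$.

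The divergence between the two full data sequences is at most $16T\delta^2/\kappa_0\le0.08$. Their total variation distance is therefore at most $0.2$. The gap is at least $\delta$ when $\theta_t^1\le0$ under the plus sign, and when $\theta_t^1\ge0$ under the minus sign. Hence $\Delta_T\ge0.4\delta$ on one of the two streams.

On that stream, every increment of $E_t^1$ has absolute value at least $\kappa_0$. Expanding $(E_T^1)^2$ and using $|E_t^1|\le D$ gives
$$D^2\ge\mathbb E(E_T^1)^2\ge T\kappa_0^2-2DT\Delta_T .$$
If $D^2\le T\kappa_0^2/2$, then $\Delta_T\ge\kappa_0^2/(4D)$. Otherwise $D^{-1}=O(T^{-1/2})$, and the previous bound suffices. ∎

### A.2 Proof of Theorem 2

For $k=1$, the inner method can simulate a second risk that depends only on a second parameter. So assume $k\ge2$. The map $F=r-R$ takes values in $[-1,1]^k$, is nondecreasing and $\lambda$-Lipschitz, and satisfies $\theta^iF^i(\theta)\ge0$ when $|\theta^i|=1$. The next lemma uses only these properties.

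For an integer $J\ge1$, put
$$h=2^{-J},\qquad \delta=\frac1{200k^2(\lambda+1)J},\qquad \varepsilon=h/\delta .$$
Write $[\theta]$ for clipping to $\Theta$, and $\lfloor\theta\rfloor_j$ for rounding each coordinate down to a multiple of $2^{-j}$.

**Lemma 4.** *There is a deterministic search that queries points of $\Theta\cap h\mathbb Z^k$, receives answers $\hat F(\theta)\in[-1,1]^k$, and has these properties.*

*(a) Its queries form $O(J^3)$ batches, each determined by the answers to earlier batches.*

*(b) For each $0\le j\le J$, $\lfloor\theta\rfloor_j$ takes $O(J^32^{j(k-2)})$ values over all queries $\theta$.*

*(c) If all answers satisfy $\|\hat F(\theta)-F(\theta)\|_1\le\delta(\varepsilon+\|F(\theta)\|_1)$, then the output satisfies $\|F(\theta)\|_1\le\varepsilon$.*

*Proof.* Never repeat a query. For the analysis, set $\hat F=F$ at grid points that are not queried, so that $\hat F$ is a fixed function. For $\theta\in h\mathbb Z^k$, define
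$$G(\theta)=F([\theta])+\theta-[\theta],\qquad \hat G(\theta)=\hat F([\theta])+\theta-[\theta],$$
$$S=\sum_iG^i,\qquad \nu=\varepsilon+\|G\|_1 .$$
The map $G$ is nondecreasing, and $\|\hat G(\theta)-\theta\|_\infty\le2$. The sign condition gives $|F^i([\theta])|\le|G^i(\theta)|$. Under the hypothesis of (c), it follows that $\|\hat G-G\|_1\le\delta\nu$. With $\beta=k(\lambda+1)\delta$, we also have
$$\|\theta-\theta'\|_\infty\le h\ \Longrightarrow\ \|G(\theta)-G(\theta')\|_1\le\beta\,\nu(\theta). \tag{6}$$

*Step 1: bisection along the diagonal.* Call a point $\eta$-*low* if $S\le\eta\nu$, $\eta$-*high* if $S\ge-\eta\nu$, and $\eta$-*balanced* if it is both. For $\eta\le1$, the functions $S\pm\eta\nu$ are nondecreasing. So points below an $\eta$-low point are $\eta$-low, and points above an $\eta$-high point are $\eta$-high.

Take a grid segment in direction $\mathbf 1$ whose lower end is $\eta$-low and whose upper end is $\eta$-high, with $\delta\le\eta\le1$. Replace the lower end by the midpoint if $\sum_i\hat G^i\le0$ there. Otherwise replace the upper end. This preserves both properties and finishes with ends $\theta$ and $\theta+h\mathbf 1$. Return $\theta$. By (6),
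$$S(\theta)\ge-\eta(1+\beta)\nu(\theta)-\beta\nu(\theta),$$
so $\theta$ is $(\eta+2\beta)$-balanced.

*Step 2: removing one dimension.* For $z\in[-8,8]^d\cap h\mathbb Z^d$, write $\theta(z,s)=(z,0)+s\mathbf 1$. Obtain $s_0(z)$ by bisecting $s\mapsto\theta(\lfloor z\rfloor_0,s)$ on $[-16,16]$. The ends are $\delta$-low and $\delta$-high by the sign condition.

For $j=1,\dots,J$, obtain $s_j(z)$ by bisecting $s\mapsto\theta(\lfloor z\rfloor_j,s)$ on
$$\big[s_{j-1}(z)-2^{-j},\ s_{j-1}(z)+2^{-j}\big].$$
The two ends lie below and above the point returned at level $j-1$, so Step 1 applies. Note that $s_j(z)$ depends only on $\lfloor z\rfloor_j$. The final point $\vartheta(z)=\theta(z,s_J(z))$ is $\eta$-balanced, where from now on
$$\eta=\delta+2\beta(J+1)\le\frac1{40k}.$$

Let $\|z-z'\|_\infty\le h$. Write $\theta=\vartheta(z)$, $\theta'=\vartheta(z')$ and $\theta''=\theta(z',s_J(z))$. The points $\theta'$ and $\theta''$ are ordered, so $\|G(\theta'')-G(\theta')\|_1=|S(\theta'')-S(\theta')|$. Together with (6) and balance, this gives
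$$\|G(\theta)-G(\theta')\|_1\le(2\beta+\eta)\nu(\theta)+\eta\nu(\theta').$$
Since $\beta\le\eta$ and $\nu(\theta')\le\nu(\theta)+\|G(\theta)-G(\theta')\|_1$, we obtain
$$\|G(\theta)-G(\theta')\|_1\le8\eta\,\nu(\theta),\qquad \nu(\theta')\le2\nu(\theta). \tag{7}$$

*Step 3: the parity search.* Put $\Phi_i(z)=\hat G^i(\vartheta(z))-\hat G^k(\vartheta(z))$ for $i\le d$, and note that $|\Phi_i(z)-z_i|\le4$. Label $z$ by the least $i$ with $\Phi_i(z)>0$, or by $d+1$ if there is none. The label differs from $i$ on the face $z_i=-8$, and it is at most $i$ on the face $z_i=8$.

Use Kuhn's standard triangulation of the grid. Call a simplex *complete* if it carries all $d+1$ labels. Count the facets labeled $\{1,\dots,d\}$, once for each simplex that contains them. This shows that, in any grid box, the number of complete simplices has the same parity as the number of such facets on the boundary. For the whole box these facets all lie on $z_d=8$, where the same labeling conditions hold in dimension $d-1$. By induction, the number is odd.

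Halve the box along a longest side. Label the boundary of one half, and keep a half with an odd count. After $O(J)$ halvings one cell remains. Label its vertices and find a complete simplex. Output $[\theta]$, where $\theta=\vartheta(z)$ and $z$ is the vertex labeled $d+1$.

For each $i\le d$, we have $\Phi_i(z)\le0<\Phi_i(z')$ for some vertex $z'$ of this simplex. By (7), $|G^i(\theta)-G^k(\theta)|\le10\eta\nu(\theta)$. Together with $|S(\theta)|\le\eta\nu(\theta)$, this gives
$$\|G(\theta)\|_1\le20k\eta\,\nu(\theta)\le\nu(\theta)/2 .$$
Hence $\|G(\theta)\|_1\le\varepsilon$, which proves (c).

*Step 4: counting.* The points on one boundary can be labeled in parallel, using $J+1$ bisections of $O(J)$ steps each. This proves (a).

Over all $O(J)$ boundaries, $\lfloor z\rfloor_j$ takes $O(J2^{j(k-2)})$ values. The bisections at levels up to $j$ therefore make $O(J^32^{j(k-2)})$ queries. Every query at a later level is within $O(2^{-j})$ of one of the points $[\theta(\lfloor z\rfloor_j,s_j(z))]$. This proves (b). Neither count relies on accurate answers. ∎

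**Lemma 5.** *In each model there is a method, with no budget requirement, such that on every regular stream $\Delta_T=\tilde O(T^{-1/2}+(qT)^{-1/p})$. For $k=2$ the last term is omitted.*

*Proof.* **Realized model.** Run Lemma 4 with $J=\lceil(\log_2T)/k\rceil$, and then play its output. To answer a query $\theta$, play $\theta$ repeatedly and let $\hat F$ be $r$ minus the average loss. Stop at the first number of plays $N$ with
$$w_N\le\frac\delta2\big(\varepsilon+\|\hat F\|_1\big),\qquad\text{where }w_N=k\sqrt{\frac{\log(2kT^3)}{2N}}.$$
By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ every running estimate satisfies $\|\hat F-F(\theta)\|_1\le w_N$.

On this event, stopping implies $w_N\le\delta(\varepsilon+\|F(\theta)\|_1)$, so the answer is accurate enough for Lemma 4(c). Also, the rule has stopped once $w_N\le\frac\delta4(\varepsilon+\|F(\theta)\|_1)$. The cumulative gap spent on one query is therefore at most
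$$N\|F(\theta)\|_1=\tilde O(1/\varepsilon)=\tilde O(2^J).$$
There are $\tilde O(2^{J(k-2)})$ queries. Whether or not the search ends by time $T$,
$$T\Delta_T\le\tilde O(2^{J(k-1)})+T\varepsilon+1=\tilde O(T^{1-1/k}).$$
This settles $k=2$ in all three models. From now on, let $k\ge3$ and $J\le\log_2T$.

**A multilevel estimator.** For a grid point $\theta$,
$$R(\theta)=R(\lfloor\theta\rfloor_0)-\sum_{j=1}^J\Big(R(\lfloor\theta\rfloor_{j-1})-R(\lfloor\theta\rfloor_j)\Big). \tag{8}$$
Term $j$ depends only on $\lfloor\theta\rfloor_j$. By monotonicity, each coordinate of its one-sample estimate lies in $[0,1]$. That coordinate has mean, and hence variance, at most $\lambda2^{-j}$. This includes the first term, $j=0$.

Estimate term $j$ from $N_j=H2^{2J-j}$ data points, where $H=\lceil C\log^3T\rceil$. By Bernstein's inequality, the error in a coordinate exceeds $h/(k(J+1))$ with probability at most $T^{-C'}$. Here $C'$ is as large as we wish when $C$ is large. A union bound over the polynomially many estimates shows that the resulting $\hat F$, clipped to $[-1,1]^k$, satisfies $\|\hat F-F\|_1\le h=\delta\varepsilon$ at all queries.

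**Streaming model.** For each batch and each level $j$, divide the required terms of (8) into groups of at most $\lfloor q/2\rfloor$. Estimate each group on $N_j$ fresh data points, using two evaluations per term. By Lemma 4(a) and (b), the number of rounds used is
$$\tilde O\Big(\sum_{j=0}^JN_j\big(1+2^{j(k-2)}/q\big)\Big)=\tilde O\big(4^J+2^{J(k-1)}/q\big).$$

**Replay model.** Store $N_0$ data points. Draw one private uniform variable $\zeta_t$ for each, and replace its loss by $\mathbb 1\{\zeta_t<\ell_t^i(\theta)\}$. The new losses are binary and monotone, and they have the same means. Always estimate term $j$ on the first $N_j$ stored points. The union bound above, taken over all grid points, covers adaptively chosen queries.

Let the level-$j$ cube of $\theta$ be the box with corners $\lfloor\theta\rfloor_j$ and $[\lfloor\theta\rfloor_j+2^{-j}\mathbf 1]$. These cubes are nested as $j$ increases. Call a data point *open* on a cube if its loss vectors at the two corners differ. This has probability at most $k\lambda2^{-j}$.

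For each level-$j$ cube that the search visits, keep a list of the open points among the first $N_j$. By a Chernoff bound and a union bound over all cubes, with probability at least $1-T^{-C'}$ all these lists have size $\tilde O(4^{J-j})$.

The $O(1)$ cubes of level zero are handled by scanning all $N_0$ points. For $j\ge1$, a point that is not open on the level-$(j-1)$ cube has constant loss there, by monotonicity. It contributes zero to term $j$, and it is not open on the level-$j$ cube. Since $N_j\le N_{j-1}$, both term $j$ and the new list can be computed with three evaluations per member of the parent list.

By Lemma 4(b), the total number of evaluations is
$$\tilde O\Big(\sum_{j=0}^J2^{j(k-2)}4^{J-j}\Big)=\tilde O\big(4^J+2^{J(k-2)}\big).$$
Including the time needed to collect the data, the search takes $\tilde O(4^J+2^{J(k-2)}/q)$ rounds.

**From search to play.** In the streaming and replay models, the search uses only the extra evaluations and takes $\tilde O(4^J+2^{Jp}/q)$ rounds. Run it successively for $J=1,\dots,\lfloor\log_2T\rfloor$. Always play the most recent output, and play $0$ until there is one.

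With probability at least $1-1/T$, all the accuracy and list-size bounds hold. In that case the last search completed before round $t$ has
$$2^{-J}=\tilde O\big(t^{-1/2}+(qt)^{-1/p}\big),$$
where $J=0$ if none has been completed. The gap in that round is $\tilde O(2^{-J})$. Averaging over $t\le T$ proves the lemma, since $p\ge1$. ∎

**Proof of Theorem 2.** Use the rule of Section 3.3, with the method of Lemma 5 as the inner method.

Consider any steerable sequence. A round of the inner method leaves $\|E_t\|_\infty\le D$. A corner round moves each coordinate of $E$ by an amount between $\kappa$ and $1$, downward if that coordinate is nonnegative and upward otherwise. So it gives $|E_t^i|\le\max\{|E_{t-1}^i|,1\}\le D$. This proves (1).

Now consider a regular stream. We may assume $D\ge2$, since the claim is otherwise trivial. The type of each round is decided before its data point arrives, so the inner method sees an i.i.d. stream. Its expected cumulative gap $\Gamma$ is therefore at most $T$ times the bound in Lemma 5.

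In a corner round, $|E_t|^2-|E_{t-1}|^2\le k-2\kappa(D-1)\le k-\kappa D$. In an inner round, the conditional mean of this increment is at most $k+2kD\|R(\theta_t)-r\|_\infty$. If $N$ is the number of corner rounds, summing gives
$$0\le\mathbb E|E_T|^2\le kT+2kD\,\Gamma-\kappa D\,\mathbb EN .$$
Hence $\Delta_T\le(\Gamma+\mathbb EN)/T=O(D^{-1}+\Gamma/T)$. ∎

### A.3 Proof of Corollary 3

The sign and Lipschitz conditions give $\|F\|_\infty\le2\lambda$. Apply Lemma 4 to $F/(2\lambda)$ with exact answers and $J=\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$. Part (b), with $j=J$, bounds the number of evaluations by $\varepsilon^{-(k-2)}$ times a power of $\log(1/\varepsilon)$.

For the lower bound, use the maps $r-R_x$ of Appendix A.1. Let $n$ be the largest power of two for which the bound in Lemma 3(a) exceeds the required accuracy $\varepsilon$. Then $n=\Omega\big(1/(\varepsilon\log^4(1/\varepsilon))\big)$. A successful algorithm satisfies (3), with its output in place of $\theta_\tau$. For a good pair, exact values agree outside $W_1\cup W_2$. So the proof of (4) applies with $M=1$ and all evaluations charged, and it shows that $\Omega(n^{k-2})$ evaluations are necessary. ∎
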